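# Steering through Poisson Obstacle Fields: Order of the Critical Density and Globally Optimal Homotopies in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much clutter a vehicle with bounded steering can cross, and how much of it an obstacle-growing homotopy can handle. The obstacles are unit balls centred on a Poisson process in $\mathbb R^n$, and a point is covered by $\varphi$ of them on average. The vehicle advances at unit speed, and the $p$-th derivative of its lateral position is bounded by $\kappa$. We prove that infinite collision-free trajectories cease to exist when $\varphi$ is of order $\min\{n,\kappa^{1/p}n^{(p+1)/(2p)}\}$, for all $n\ge2$ and with constants depending only on $p$. The case $p=2$ also gives the critical order for Dubins' vehicle. For large $n$, horizons up to $e^{c\sqrt n}$, and $\varphi$ below a constant fraction of the critical value, we analyse the homotopy of Esterhuizen, Flaßkamp, Hoffmann and Worthmann on a discrete-time linear-quadratic tracking problem with an obstacle-free run-up. With high probability and suitable parameters, its zero curve leads from every initial guess to the unique global minimiser and can be tracked in polynomially many arithmetic operations.

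**Key words.** homotopy methods, optimal control, path planning, continuum percolation

**MSC codes.** 49M37, 60K35, 65H20, 90C26, 93C55

## 1. Introduction

A path planning problem becomes easy once its obstacles are shrunk to points. An obstacle-growing homotopy starts from this easy problem, restores the obstacles as a parameter $\lambda$ runs from $0$ to $1$, and follows the solution.

Esterhuizen, Flaßkamp, Hoffmann and Worthmann [1] placed this idea within the probability-one theory of [2, 3]. Their zero curve reaches a Karush–Kuhn–Tucker (KKT) point provided, among other conditions, that a constraint qualification holds at the limit points of the zero set. They also argue that the method copes better than sampling-based planners with narrow passages and with a large state dimension.

This leaves three questions. In which obstacle fields does the curve arrive? How good is the point that it reaches? What does it cost to get there? We answer them for a standard random model of clutter.

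The obstacles are unit balls centred on a homogeneous Poisson process in $\mathbb R^n$. The *mean overlap* $\varphi$ is the expected number of balls covering a point, so the free space has volume fraction $e^{-\varphi}$. The vehicle moves along $(t,y(t))$ with $|y^{(p)}|\le\kappa$. Thus $p=1,2,3,4$ corresponds to bounded lateral velocity, acceleration, jerk and snap. Put
$$
\Phi=\min\{n,\ \kappa^{1/p}\,n^{(p+1)/(2p)}\}. \tag{1.1}
$$
We make three contributions. All constants depend only on $p$.

First, we determine the order of the critical overlap (Theorem 5.1). For all $n\ge2$ and $\kappa>0$, an infinite collision-free trajectory exists almost surely if $\varphi\le c\Phi$, and almost surely none exists if $\varphi\ge C\Phi$. For Dubins' vehicle with curvature at most $\kappa$, which may also turn back, the critical overlap for unbounded paths is of order $\min\{n,\kappa^{1/2}n^{3/4}\}$.

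Second, we show that in high dimension the homotopy of [1] works up to a constant fraction of this limit (Theorem 4.2). The result concerns a discrete-time linear-quadratic tracking problem with an obstacle-free run-up and at most $e^{c\sqrt n}$ steps. Suppose that $\varphi\le c\Phi$ and that the two auxiliary parameters of the homotopy are chosen as in (3.1). Then, with high probability, the zero curve has no turning points, leads from *every* initial guess to the *unique global minimiser*, and can be tracked in polynomial time. The resulting motion is also collision-free between the sampling instants.

Third, we give the deterministic criterion behind this result (Theorem 3.1). It applies to the same tracking problem with arbitrary balls in any dimension. It asks for one trajectory with a clearance margin close to the reference. Its constants do not depend on the horizon, the dimension or the number of obstacles, and it assumes nothing about the zero set.

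### 1.1. Outline

Section 2 introduces the optimal control problem (OCP) and the homotopy. Section 3 treats arbitrary obstacle fields and Section 4 treats Poisson fields. Section 5 determines the critical overlap and compares the method with sampling-based planners. Section 6 concludes.

### 1.2. Related work on homotopies and random obstacle fields

Homotopies that deform obstacles are used in [4] and in the works surveyed in [1]. The convergence theorems of [1, 3] give a KKT point and no bound on the work.

Semidefinite relaxations for planning among balls are studied in [5]. It is known that quadratic problems behave like convex ones near a favourable solution [6, 7]. Applied to a whole trajectory, that principle needs the total deviation to be small, which fails on long horizons. We localise it in time with exponential weights, a device familiar from sensitivity analysis in optimal control [8].

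Karaman and Frazzoli [9] found a phase transition for flight through a planar random forest, and bounded the critical speed for a single integrator among Poisson discs. This is the case $n=2$, $p=1$ of (1.1). An extension to flocks is given in [10].

Without dynamics, the question is that of void percolation in the random Lorentz gas [11]. Charbonneau and Michelen [12] recently proved that its threshold is of order $n$. The cap $n$ in (1.1) is therefore theirs. What is new in (1.1) is the second term, which measures the effect of the dynamics. For paths that can turn back we use tree embeddings, as in [12, 13]. Our existence proof uses Gordon's inequality [14, 15] in the manner of Stojnic's treatment of the perceptron [16]. I know of no earlier result giving (1.1) for $p\ge2$ or uniformly in $n$ and $\kappa$.

### Notation

The Euclidean norm is $|\cdot|$, and $e_1,e_2,\dots$ are the coordinate vectors. For a vector $x$, $x_-$ is its componentwise negative part. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We identify $\mathbb R^{n-1}$ with $\{0\}\times\mathbb R^{n-1}$.

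## 2. Preliminaries: The planning problem and its homotopy

### 2.1. The optimal control problem

Fix integers $n\ge2$ and $p,L,N\ge1$, and write $(Dy)_k=L(y_k-y_{k-1})$. States and controls vanish for $k\le0$. A control $\mathbf u=(u_1,\dots,u_N)$, $u_k\in\mathbb R^{n-1}$, determines its *response* $y$ and the positions $x_k$ through
$$
D^py=\mathbf u,\qquad x_k=(k,y_k).
$$
With $|u_k|\le1$, the vehicle needs about $L$ steps to move sideways by one unit.

Each obstacle constraint $i$ has a time $k(i)$, a centre $m_i\in\mathbb R^n$ and a radius $r_i$. We consider
$$
\mathrm{OCP}^\lambda:\quad
\begin{cases}
\min\limits_{\mathbf u}& J(\mathbf u)=\frac12\sum_{k=1}^N\big(|u_k|^2+|y_k|^2\big),\\[2pt]
\text{subject to}& \lambda r_i^2-|x_{k(i)}-m_i|^2\le0\quad\text{for each obstacle constraint }i,\\
&|u_k|^2-1\le0,\quad k=1,\dots,N.
\end{cases}
$$
We write the constraints as $G_i(\lambda,\mathbf u)\le0$, $i=1,\dots,s$. The time of a control constraint is also denoted $k(i)$. Let $r=\max_i r_i$.

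To pass to continuous time, let $\psi$ be the centred cardinal B-spline of degree $p$. It is nonnegative, vanishes for $|t|\ge p$, and satisfies $\sum_j\psi(t-j)=1$ and $\sum_jj\psi(t-j)=t$. The $p$-th derivative of $\sum_j\psi(t-j)v_j$ is piecewise constant, and its values are the $p$-th differences of $(v_j)$. Hence
$$
\xi(t)=\sum_k\psi(t-k)x_k=(t,y(t)),\qquad t\le N-p, \tag{2.1}
$$
is the motion of a $p$-fold integrator driven by the held inputs $u_k/L^p$. It is laterally at rest at time $-p$.

For any convex combination $\xi=\sum_j\psi_jx_j$ and any points $m,o$, the variance identity gives
$$
|\xi-m|^2\ge\sum_j\psi_j|x_j-m|^2-\sum_j\psi_j|x_j-o|^2. \tag{2.2}
$$

### 2.2. The homotopy

We use the homotopy of [1, 3], which is built on Mangasarian's reformulation of complementarity [17]. Its parameter is $a=(\mathbf u^0,b_0,c_0)$, where we take all entries of the two auxiliary vectors equal to the scalars $b_0,c_0>0$. Define
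$$
\sigma_i(\lambda,\mathbf u)=(1-\lambda)b_0-G_i(\lambda,\mathbf u),\qquad K(\mu,\sigma)=\mu^3-|\sigma-\mu|^3+\sigma^3,
$$
$$
\rho_a(\lambda,\mathbf u,\boldsymbol\mu)=
\begin{pmatrix}
\lambda\big[\nabla J+\sum_i\mu_i\nabla_{\mathbf u}G_i\big]+(1-\lambda)(\mathbf u-\mathbf u^0)\\[2pt]
\big(K(\mu_i,\sigma_i)-(1-\lambda)c_0\big)_{i=1}^s
\end{pmatrix},\qquad\lambda\in[0,1). \tag{2.3}
$$

**Lemma 2.1.** *If $K(\mu,\sigma)>0$, then $\mu,\sigma>0$. For $\mu,\sigma>0$ with minimum $m$ and maximum $M$, we have $mM^2\le K\le3mM^2$, and both partial derivatives of $K$ are at least $3m^2$. In particular, every zero of $\rho_a$ satisfies*
$$
\mu_i>0,\qquad\sigma_i>0,\qquad\mu_i\sigma_i\le((1-\lambda)c_0)^{2/3}. \tag{2.4}
$$

*Proof.* The function $K$ is symmetric. If $\mu\le0$, then $|\sigma-\mu|\ge\sigma$, so $K\le0$. If $0<\mu\le\sigma$, then $K=\mu(2\mu^2-3\mu\sigma+3\sigma^2)$, and the bracket lies between $\sigma^2$ and $3\sigma^2$. In this case also $\partial_\mu K=3\mu^2+3(\sigma-\mu)^2$ and $\partial_\sigma K=3\mu(2\sigma-\mu)$. Finally, $(mM)^{3/2}\le mM^2$. ∎

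We also need a discrete Sobolev inequality on the windows $W_k=\{k-pL,\dots,k\}$.

**Lemma 2.2.** *For every vector-valued sequence $z$ and $0\le i<p$,*
$$
|(D^iz)_k|^2\le\frac CL\sum_{j\in W_k}\big(|z_j|^2+|(D^pz)_j|^2\big).
$$

*Proof.* Let $P$ be the polynomial of degree less than $p$ with $(D^iP)(k)=(D^iz)_k$ for all $i<p$. Summing $p$ times backwards from $k$ gives $|z_j-P(j)|\le CL^{-1}\sum_{W_k}|D^pz|$ for $j\in W_k$. By the Cauchy–Schwarz inequality, $L^{-1}\sum_{W_k}|P|^2$ is therefore bounded by the right-hand side of the claim.

Now let $k-L<j\le k$ and interpolate $P$ at $j,j-L,\dots,j-(p-1)L$. This bounds the coefficients of $t\mapsto P(k+Lt)$, and hence $|(D^iP)(k)|$, by $C$ times the largest of these $p$ values of $|P|$. Square and average over $j$. ∎

## 3. Globally convergent homotopies: Arbitrary obstacle fields

In this section there are finitely many obstacle constraints. We impose one assumption, involving a constant $R>0$.

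**(S)** There is a control $\bar{\mathbf u}$, with response $\bar y$ and positions $\bar x_k$, such that $|\bar u_k|\le R$ and $|\bar y_k|\le R$ for all $k$, and $|\bar x_{k(i)}-m_i|^2\ge r_i^2+1$ for every obstacle constraint $i$.

The homotopy is not given $\bar{\mathbf u}$.

**Theorem 3.1.** *For every $p$ there is $R=R(p)\in(0,1/8]$ with the following property. Suppose that (S) holds, let $\mathbf u^0$ be arbitrary, and choose*
$$
b_0\ge(r^2+1)(2+|\mathbf u^0|^2)/R,\qquad0<c_0\le(R^2/s)^{3/2}. \tag{3.1}
$$
*Then:*

1. *The map $\rho_a(0,\cdot)$ has a unique zero. The component $\Gamma_a$ of $\rho_a^{-1}(\mathbf 0)$ through it is the graph of a bounded $C^2$ map $\lambda\mapsto(\mathbf u(\lambda),\boldsymbol\mu(\lambda))$ on $[0,1)$, and has finite arc length.*
2. *As $\lambda\to1$, $\mathbf u(\lambda)$ converges to the unique global minimiser $\mathbf u^\star$ of $\mathrm{OCP}^1$. Its response satisfies $|y^\star_k|\le1/2$ for all $k$.*
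3. *Tracking $\Gamma_a$ with Newton's method yields $\mathbf u^\star$ to accuracy $\varepsilon\in(0,1)$. The number of arithmetic operations is polynomial in $1/\varepsilon$ and in $\Xi=n+L+s+b_0+c_0^{-1}+\max_i|m_i|$.*

*Proof.* **Step 1: The Lagrangian.** The first block of (2.3) is the $\mathbf u$-gradient of
$$
\mathcal L=J_\lambda-\lambda\sum_i\mu_i\sigma_i,\qquad J_\lambda(\mathbf u)=\tfrac12|\mathbf u-(1-\lambda)\mathbf u^0|^2+\tfrac\lambda2|y|^2 .
$$
This function is quadratic in $\mathbf u$. Let $H$ be its Hessian, and let $M_k$ be the sum of the obstacle multipliers at time $k$. At a zero, for any control $q$ with response $z$,
$$
q^\top Hq\ge|q|^2+\lambda|z|^2-2\lambda\sum_kM_k|z_k|^2. \tag{3.2}
$$
Let $A=\nabla_{\mathbf u}\boldsymbol\sigma$. Let $K_\mu,K_\sigma$ be the diagonal matrices of partial derivatives of $K$, which are positive by Lemma 2.1. Then
$$
\nabla_{(\mathbf u,\boldsymbol\mu)}\rho_a=\begin{pmatrix}H&-\lambda A^\top\\K_\sigma A&K_\mu\end{pmatrix}. \tag{3.3}
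$$
The Schur complement of $K_\mu$ is $H+\lambda A^\top K_\mu^{-1}K_\sigma A\succeq H$. So (3.3) is nonsingular whenever $H\succ0$. By (2.4) and (3.1), every zero satisfies
$$
\sum_i\mu_i\sigma_i\le R^2. \tag{3.4}
$$

**Step 2: The first part of the curve.** Define $\lambda_1$ by $(1-\lambda_1)b_0=r^2+1$. Then $\lambda_1\ge1/2$ and $(1-\lambda_1)|\mathbf u^0|\le R$.

Consider any zero with $\lambda\le\lambda_1$. Every obstacle constraint has $\sigma_i\ge1$, whatever the control. Thus $M_k\le R^2$ by (3.4), and $H\succeq I$ by (3.2). So $\mathbf u$ minimises $\mathcal L$. Comparing with the zero control, for which all $\sigma_i$ are positive, gives
$$
J_\lambda(\mathbf u)\le\tfrac12(1-\lambda)^2|\mathbf u^0|^2+R^2. \tag{3.5}
$$
Hence $|\mathbf u|^2\le4(1-\lambda)^2|\mathbf u^0|^2+4R^2\le(1-\lambda)b_0$. The control constraints therefore have $\sigma_i\ge1$ too, and all $\mu_i\le R^2$.

At $\lambda=0$, the first block of (2.3) forces $\mathbf u=\mathbf u^0$. Each $\mu_i$ is then determined uniquely, because $K(\cdot,\sigma_i)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$.

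Define the local energy
$$
\mathcal E(y)=\max_{k\le N}\frac1L\sum_{j\in W_k}\big(|y_j|^2+|(D^py)_j|^2\big).
$$
By (3.5), every zero with $\lambda=\lambda_1$ has $\mathcal E(y)\le CR^2$.

**Step 3: A local estimate.** We claim that there is $\theta=\theta(p)>0$ with the following property. If $R^2\le\theta$, then every zero with $\lambda\ge\lambda_1$ and $\mathcal E(y)\le\theta$ satisfies
$$
\mathcal E(y)\le CR^2,\qquad\sum_{i:\,k(i)\in W_k}\mu_i\le CLR^2\quad\text{for all }k\le N. \tag{3.6}
$$

Put $z=\bar y-y$ and $q=\bar{\mathbf u}-\mathbf u=D^pz$. Fix $k_*\le N$. For $\alpha\in(0,1]$, let
$$
\beta_k=1/\cosh\big(\alpha(k-k_*)/L\big).
$$
We have $|(D^i\beta)_k|\le C\alpha\beta_k$ for $1\le i\le p$, and $\beta_k\le C\beta_j$ for $|k-j|\le2pL$. These constants do not depend on $\alpha$. The discrete Leibniz rule gives
$$
D^p(\beta z)=\beta\,(q+e),\qquad|e_k|\le C\alpha\sum_{i=1}^p|(D^{p-i}z)_{k-i}|.
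$$

Write $\langle\cdot,\cdot\rangle_\beta$ and $\|\cdot\|$ for the inner product and norm on $\{1,\dots,N\}$ with weights $\beta_k$. Set $E^2=\|q\|^2+\|z\|^2$. Lemma 2.2 yields $\|e\|\le C\alpha E$, and we fix $\alpha$ so that $\|e\|\le E/8$. From now on $\sum_k\beta_k\le CL$.

Since $\mathcal E(z)\le C\theta$, Lemma 2.2 lets us fix $\theta$ so small that $|z_k|^2\le1/2$ and $|\bar u_k+e_k|^2\le1/2$ for all $k$.

We differentiate $\mathcal L$ in the direction $\beta(q+e)$, whose response is $\beta z$. For an obstacle constraint at time $k$, (S) gives $\sigma_i(\lambda,\bar{\mathbf u})\ge1$. The derivative of $\sigma_i$ is therefore
$$
2\beta_k\langle x_k-m_i,z_k\rangle=\beta_k\big(\sigma_i(\lambda,\bar{\mathbf u})-\sigma_i-|z_k|^2\big)\ge\beta_k(\tfrac12-\sigma_i).
$$
For a control constraint we have $|u_k|^2\ge1-\sigma_i$, and the derivative is
$$
-2\beta_k\langle u_k,\bar u_k-u_k+e_k\rangle\ge\beta_k\big(|u_k|^2-|\bar u_k+e_k|^2\big)\ge\beta_k(\tfrac12-\sigma_i).
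$$

Let $f=\bar{\mathbf u}-(1-\lambda)\mathbf u^0$, so that $|f_k|\le2R$. Since $\lambda\ge1/2$, the derivative of $J_\lambda$ is
$$
\langle f-q,\,q+e\rangle_\beta+\lambda\langle\bar y-z,\,z\rangle_\beta
\le-\tfrac38E^2+\big(\tfrac98\|f\|+\|\bar y\|\big)E\le-\tfrac14E^2+CLR^2 .
$$
The derivative of $\mathcal L$ vanishes. Together with (3.4), this gives
$$
E^2+\sum_i\beta_{k(i)}\mu_i\le CLR^2 .
$$
As $\beta\ge c$ on $W_{k_*}$, $k_*$ is arbitrary and $\mathcal E(\bar y)\le CR^2$, the claim (3.6) follows.

By Lemma 2.2 and (3.6), any control $q$ with response $z$ satisfies
$$
\sum_kM_k|z_k|^2\le CR^2(|q|^2+|z|^2).
$$
We now fix $R$ so small that three things hold:

- the bounds on $\mathcal E(y)$ in Step 2 and in (3.6) are at most $\theta/2$;
- these bounds imply $|y_k|\le1/2$ through Lemma 2.2;
- the last display and (3.2) imply $H\succeq I/2$.

**Step 4: Continuation.** Call a zero *good* if $\lambda\le\lambda_1$, or if $\lambda>\lambda_1$ and $\mathcal E(y)<\theta$. By Steps 2 and 3, the good zeros form a bounded set on which $H\succeq I/2$. Those with $\lambda\ge\lambda_1$ have $\mathcal E(y)\le\theta/2$. So the good zeros are both open and closed in the zero set over $[0,1)$.

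By Step 1, their projection to $\lambda\in[0,1)$ is a proper local diffeomorphism, and hence a covering. It has one point over $\lambda=0$. The good zeros therefore form a single $C^2$ graph, which is $\Gamma_a$. It is a bounded semialgebraic curve and so has finite length. This proves Point 1.

**Step 5: The limit.** Let $(\mathbf u^\star,\boldsymbol\mu^\star)$ be a limit point as $\lambda\to1$. By (2.4) it is a KKT pair of $\mathrm{OCP}^1$, and its Lagrangian has Hessian at least $I/2$. Thus, for every control $\mathbf u$,
$$
J(\mathbf u)+\sum_i\mu_i^\star G_i(1,\mathbf u)\ge J(\mathbf u^\star)+\tfrac14|\mathbf u-\mathbf u^\star|^2. \tag{3.7}
$$
For feasible $\mathbf u$ the sum is nonpositive. So $\mathbf u^\star$ is the unique global minimiser, which proves Point 2.

**Step 6: Complexity.** On $\Gamma_a$, the quantities $\mathbf u,y,\boldsymbol\mu,\boldsymbol\sigma$ are bounded by polynomials in $\Xi$. Since $\mathbf u(\lambda)$ minimises $\mathcal L$ and $\sigma_i(\lambda,\mathbf u^\star)\ge0$, (2.4) gives
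$$
J_\lambda(\mathbf u(\lambda))\le J_\lambda(\mathbf u^\star)+s((1-\lambda)c_0)^{2/3}.
$$
Moreover $G_i(1,\mathbf u(\lambda))\le(1-\lambda)(b_0+r^2)$, and $|J_\lambda-J|\le(1-\lambda)\operatorname{poly}(\Xi)$ at both controls. Inserting these bounds in (3.7) yields
$$
|\mathbf u(\lambda)-\mathbf u^\star|^2\le\operatorname{poly}(\Xi)\,(1-\lambda)^{2/3}.
$$
It thus suffices to track the curve until $1-\lambda$ is inverse polynomial in $\Xi/\varepsilon$.

On that range, Lemma 2.1 and $K=(1-\lambda)c_0$ give inverse polynomial lower bounds on $\mu_i$, $\sigma_i$ and the diagonal of $K_\mu$. Hence some $P=\operatorname{poly}(\Xi/\varepsilon)\ge1$ bounds the inverse of (3.3) on the curve. It also bounds the first two derivatives of $\rho_a$ within distance $1$ of the curve. The curve then has speed at most $P^2$ in $\lambda$.

Let $\delta=\min\{\varepsilon/2,1/(4P^2)\}$. Within distance $\delta$ of the curve, a Newton step at fixed $\lambda$ at least halves the error. So we may repeatedly raise $\lambda$ by $\delta/(2P^2)$ and take one Newton step, and the error stays at most $\delta/2$. The starting multipliers are found by bisection. This proves Point 3. ∎

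### Comments on Theorem 3.1

Assumptions (A4)–(A6) of [1] are not needed, and there is no exceptional null set of initial guesses.

Assumption (S) can be certified by a convex feasibility problem. Indeed, $|\bar x_k-m|^2\ge|ke_1-m|^2-2\langle m,\bar y_k\rangle$, and the right-hand side is affine in the control.

In low dimension, (S) essentially says that the obstacles only graze the reference line. We show next that in high dimension it holds even when the reference lies inside a great many obstacles at once.

## 4. Globally convergent homotopies: Poisson obstacle fields

From now on we choose the unit of length so that the obstacles have radius $\sqrt n$. Their centres form a homogeneous Poisson process $\Pi$, with $\varphi$ centres expected in a ball of that radius. A point is *free* if its distance from $\Pi$ is at least $\sqrt n$.

In these units, the bound $\kappa$ of Section 1 becomes $|y^{(p)}|\le L^{-p}$, where
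$$
L=\kappa^{-1/p}n^{(p-1)/(2p)},\qquad\Phi=n/\max\{1,L\}. \tag{4.1}
$$
In the OCP we round $L$ up to an integer, which changes $\Phi$ by a factor of at most two.

We use two elementary facts.

- The volumes $\omega_n$ of the unit balls satisfy $\omega_{n-1}\le\sqrt n\,\omega_n$. So the expected number of centres within distance $\sqrt{n+t}$ of a segment of length $A\ge1$ is at most
$$
\varphi(1+t/n)^{n/2}+\varphi A(1+t/n)^{(n-1)/2}\le2\varphi A\max\{e^{t/2},e^{t/4}\}. \tag{4.2}
$$
- A coordinate of a uniform point in the centred ball of radius $\varrho$ is symmetric. Its even moments are at most those of $\mathcal N(0,\varrho^2/n)$.

We also use Gordon's inequality in the form of [15, Theorem 3]. Let the matrix $\mathbf G$ and the vectors $g,g'$ have independent standard Gaussian entries. Let $S_1,S_2$ be compact and let $F$ be continuous. Then
$$
\mathbb P\Big(\min_{\nu\in S_1}\max_{v\in S_2}\big[\nu^\top\mathbf Gv+F(\nu,v)\big]<0\Big)
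\le2\,\mathbb P\Big(\min_{\nu\in S_1}\max_{v\in S_2}\big[|\nu|\langle g,v\rangle+|v|\langle g',\nu\rangle+F(\nu,v)\big]\le0\Big). \tag{4.3}
$$

### 4.1. Clearing one segment

Put $Q=(p+2)^2$.

**Lemma 4.1.** *Let $R'\in(0,1]$. There are $\epsilon,c,n_0>0$, depending only on $p$ and $R'$, with the following property. Let $n\ge n_0$, $L\ge1$ and $\varphi L\le\epsilon n$, and let $I$ be a segment of length $2pL$ parallel to $e_1$. With probability at least $1-e^{-c\sqrt n}$, there is $v\in\mathbb R^{n-1}$ with $|v|\le R'$ and $\operatorname{dist}(\Pi,I+v)^2\ge n+Q$.*

*Proof.* We may assume that $I$ lies on the first axis. For a centre $m=(m^1,w)$, put $h=\frac12(\operatorname{dist}(m,I)^2-n-Q)$. It suffices to find $v$ with $\langle w,v\rangle\le h$ for all centres.

We have $|w|^2\le n+Q+2h$. For large $n$, the centres with $h\ge2\sqrt n$ thus have $|w|\le h$ and impose no condition. Call the other centres *relevant*. They have $|w|\le2\sqrt n$. By (4.2),
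$$
\mathbb E\,\#\{m:h\le t\}\le C\epsilon n\max\{e^t,e^{t/2}\}. \tag{4.4}
$$

Define $f(h)=e^{-h^2/32}$ for $h\ge0$ and $f(h)=1+16h^2$ for $h<0$. We claim that, outside an event of probability $e^{-c\sqrt n}$:

- (a) there are at most $e^{3\sqrt n}$ relevant centres, and all have $h\ge-\sqrt n$;
- (b) all relevant centres have $|w|\ge\sqrt n/2$;
- (c) $\sum f(h)\le R'^2n/4$, where the sum is over the relevant centres.

Statement (a) follows from (4.4) and Markov's inequality. The centres violating (b) lie in a cylinder of radius $\sqrt n/2$ and length $2pL+4\sqrt n$. Their expected number is at most $Cn^{3/2}2^{-n}$.

For (c), let $X$ be the sum of $f(h)$ over the centres with $h\ge-\sqrt n$, and put $\vartheta=1/(64\sqrt n)$. Then $\vartheta f(h)\le1+h_-/4$ for these centres. The Poisson exponential formula, the inequality $e^x-1\le xe^x$ and (4.4) give $\mathbb Ee^{\vartheta X}\le e^{C\vartheta\epsilon n}$. For small $\epsilon$ it follows that $\mathbb P(X>R'^2n/4)\le e^{-\vartheta R'^2n/8}$. This proves the claim.

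Now condition on all pairs $(m^1,|w|)$, and assume (a)–(c). The directions of the vectors $w_i$ are independent and uniform. So we may write $w_i=|w_i|g_i/|g_i|$ with independent standard Gaussian vectors $g_i\in\mathbb R^{n-1}$.

By (a), with probability $1-e^{-cn}$ all relevant $|g_i|$ lie in $[\sqrt n/2,2\sqrt n]$. Then $|g_i|/|w_i|\in[1/4,4]$, and it suffices to solve
$$
\langle g_i,v\rangle\le d_i:=\min\{h_i/4,\,4h_i\},\qquad|v|\le R'. \tag{4.5}
$$
By the minimax theorem, (4.5) is solvable if
$$
\min_{\nu\ge0,\,|\nu|=1}\ \max_{|v|\le R'}\ \sum_i\nu_i\big(d_i-\langle g_i,v\rangle\big)\ge0 .
$$
Apply (4.3), and take $v=R'g/|g|$ on its right-hand side. The last inequality then fails with probability at most
$$
2\,\mathbb P\big(R'|g|\le|(d+R'g')_-|\big).
$$
We have $\mathbb E(d_i+R'g'_i)_-^2\le f(h_i)$, so (c) gives $\mathbb E|(d+R'g')_-|\le R'\sqrt n/2$. This norm is an $R'$-Lipschitz function of $g'$. By Gaussian concentration, with probability $1-e^{-cn}$ it is below $0.9R'\sqrt n$ while $|g|>0.9\sqrt n$. ∎

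### 4.2. Convergence to the global minimiser

Let $\varrho^2=n+p^2+1$. The *full problem* is $\mathrm{OCP}^1$ with the constraint $|x_k-m|\ge\varrho$ for every $m\in\Pi$ and every $2pL\le k\le N$. The first $2pL$ steps are an obstacle-free run-up. One is needed because a prescribed starting point is free only with probability $e^{-\varphi}$.

Put $T=\log(Nn)$. The *reduced problem* keeps only the centres within distance $\sqrt{\varrho^2+2T}$ of the segment $[0,N]e_1$. These centres are the input to the algorithm.

**Theorem 4.2.** *For every $p$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$, let $L\ge1$ be an integer, and suppose that*
$$
\varphi\le cn/L,\qquad2pL\le N\le e^{c\sqrt n}.
$$
*Then, with probability at least $1-e^{-c\log^2n}$, the following statements hold.*

1. *The full problem has a unique global minimiser $\mathbf u^\star$. Its motion (2.1) is free throughout $[2pL+p,\,N-p]$.*
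2. *For every $\mathbf u^0$, and all $b_0,c_0$ satisfying (3.1), the zero curve $\Gamma_a$ of the reduced problem is a graph over $\lambda\in[0,1)$ along which $\mathbf u(\lambda)\to\mathbf u^\star$.*
3. *With equality in (3.1), tracking $\Gamma_a$ yields $\mathbf u^\star$ to accuracy $\varepsilon$ in a number of arithmetic operations polynomial in $n$, $N$, $|\mathbf u^0|$ and $1/\varepsilon$.*

*Proof.* We first verify (S). Apply Lemma 4.1 with $R'=2^{-p}R$ to the segments
$$
I_j=[(j-p)L,(j+p)L]\,e_1,\qquad p\le j\le N/L+p .
$$
With probability at least $1-(N+1)e^{-c\sqrt n}$, this gives a vector $v_j$ for each of them. Set $v_j=0$ for all other $j$, and define
$$
\bar y(t)=\sum_j\psi(t/L-j)v_j,\qquad\bar y_k=\bar y(k).
$$
Then $\bar y(t)=0$ for $t\le0$, $|\bar y|\le R$ and $|\bar y^{(p)}|\le RL^{-p}$. Hence $|\bar u_k|\le R$.

For $2pL\le k\le N$, the point $\bar x_k$ is a convex combination of points $(k,v_j)\in I_j+v_j$. By (2.2) with $o=ke_1$, its squared distance from $\Pi$ is at least $n+Q-1\ge\varrho^2+1$. So (S) holds, and Theorem 3.1 applies to the reduced problem.

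By (4.2), the number of retained centres is Poisson with mean at most $C(Nn)^2$. It is therefore at most $C(Nn)^2$ outside an event of probability $e^{-Nn}$. Thus $\Xi$ is polynomial in $n$, $N$ and $|\mathbf u^0|$.

It remains to show that the minimiser $\mathbf u^\star$ of the reduced problem avoids the discarded obstacles. Condition on the retained centres, and assume that they satisfy (S). This fixes $\mathbf u^\star$, and the discarded centres are still Poisson.

A discarded centre that violates a constraint at time $k$ has the form $x^\star_k+\zeta$, with $|\zeta|<\varrho$ and $|y^\star_k+\zeta|^2>\varrho^2+2T$. Since $|y_k^\star|\le1/2$, the component of $\zeta$ along $y_k^\star$ exceeds $T$. For $\varrho^2\le2n$, such points make up a fraction at most $e^{-T^2/4}$ of the ball. The expected number of violations is thus at most
$$
CN\varphi\,e^{-T^2/4}\le e^{-c\log^2n}.
$$
If there are none, then $\mathbf u^\star$ is feasible for the full problem, and so it is the unique global minimiser of that problem too.

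Finally, (2.2) with $o=te_1$ gives $\operatorname{dist}(\xi(t),\Pi)^2\ge\varrho^2-p^2-\frac14>n$ on the stated interval. ∎

The last inequality leaves a margin of $3/4$. An approximation to $\mathbf u^\star$ of inverse polynomial accuracy, projected onto the control constraints, therefore also gives an exactly collision-free motion.

## 5. The critical overlap

We now show that the condition $\varphi\le cn/L$ cannot be improved by more than a constant factor, whatever the planning method.

Let $L>0$ be real and put $L_+=\max\{1,L\}$. A *$(p,L)$-trajectory* is a curve $(t,y(t))$ for which $y^{(p-1)}$ is $L^{-p}$-Lipschitz. An *$L$-Dubins path* is a unit-speed curve whose tangent is $L^{-2}$-Lipschitz. A curve is free if all its points are free. By (4.1), the next theorem is the law (1.1).

**Theorem 5.1.** *For every $p$ there are $c,C>0$ such that the following holds for all $n\ge2$ and $L>0$.*

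1. *If $\varphi\le cn/L_+$, then almost surely there is a free $(p,L)$-trajectory defined on a half-line $[t_0,\infty)$.*
2. *If $\varphi\ge Cn/L_+$, then almost surely there is none.*
3. *With $p=2$, Points 1 and 2 also hold for unbounded free $L$-Dubins paths defined on $[0,\infty)$.*
4. *Let $L\ge1$, $\varphi\ge Cn/L$ and $N\ge CL$. The probability that some $(p,L)$-trajectory, at rest at $y=0$ at time $-p$, is free on $[2pL+p,\,N-p]$ is at most $e^{-c\varphi N}$.*

### 5.1. Existence below the critical overlap

*Proof of Point 1.* Put $L'=\lceil4L\rceil\le5L_+$. Call $(j,i)\in\mathbb Z^2$ *clear* if the segment $[(j-p)L',(j+p)L']e_1+ie_2$ admits a vector $v_{j,i}$ as in Lemma 4.1, with $R'=1$.

Suppose that there are clear sites $(j,i_j)$, $j\ge0$, with $|i_{j+1}-i_j|=1$. Define
$$
y(t)=\sum_{j\ge0}\psi(t/L'-j)\,(i_je_2+v_{j,i_j}),\qquad t\ge pL'.
$$
Then $|y^{(p)}|\le2^{p+1}/L'^p\le L^{-p}$. Apply (2.2) with $o=te_1+i_{j_0}e_2$, where $j_0$ is an integer nearest to $t/L'$. It shows that $(t,y(t))$ has squared distance at least $n+Q-(p+1)^2>n$ from $\Pi$. So it suffices to find such sites.

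Let $\Lambda=\lceil\sqrt{n+Q}\rceil+p+1$. Call $(j',i')\in\mathbb Z^2$ *open* if all sites $(j,i)$ with
$$
j'\Lambda\le j\le(j'+1)\Lambda,\qquad|i-i'\Lambda|\le\Lambda
$$
are clear. This event depends only on the centres with first coordinate in $[(j'-1)\Lambda L',(j'+2)\Lambda L']$ and second coordinate in $[(i'-2)\Lambda,(i'+2)\Lambda]$. The open sites thus have a range of dependence bounded by an absolute constant.

By [18], there is an absolute $\pi_0>0$ with the following property. If each site is closed with probability at most $\pi_0$, then the open sites dominate a supercritical oriented site percolation with steps $(1,\pm1)$. An infinite open path gives the required clear sites by following diagonals.

If $c$ is small, Lemma 4.1 bounds the probability of being closed by $C\Lambda^2e^{-c\sqrt n}$. This is at most $\pi_0$ for $n\ge n_1(p)$.

For $n<n_1$, note that a site is clear, with $v=0$, if no centre is within $\sqrt{n+Q}$ of its segment. By (4.2), the probability of being closed is then at most $C\varphi L'$. This is at most $\pi_0$ after decreasing $c$.

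A free trajectory thus exists with positive probability. The event is translation invariant, so it has probability one by ergodicity. ∎

For $p=2$, the curve just constructed has curvature at most $|y''|\le L^{-2}$. This proves the existence half of Point 3.

### 5.2. Non-existence above the critical overlap

Fix $\eta=1/200$. Call a list of points $z_1,\dots,z_\ell$ *passable* if there are free points $z_i+\delta_i$ with
$$
|\delta_1|+\sum_{i<\ell}|\delta_{i+1}-\delta_i|\le4\eta .
$$
The next lemma says that a slowly varying correction cannot avoid many more than $n$ obstacles.

**Lemma 5.2.** *Let $\varphi\ell\ge4n$. Consider $B$ fixed lists of $\ell$ points each. Suppose that every point $z$ in them satisfies*
$$
\sum_{z'}e^{-|z-z'|^2/8}\le\tfrac12, \tag{5.1}
$$
*where the sum is over all other entries of all lists. Then the probability that all lists are passable is at most $(2e^{-\varphi\ell/32})^B$.*

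*Proof.* Surround each entry by the ball of radius $\sqrt{n-1}$. The expected number of centres in such a ball lies between $\varphi/2$ and $\varphi$.

The intersection of the balls about $z$ and $z'$ lies in a ball of squared radius $n-1-|z-z'|^2/4$. So it occupies a fraction at most $e^{-|z-z'|^2/8}$ of either ball. Let $U_z$ be the part of the ball about $z$ that lies in no other ball. The sets $U_z$ are disjoint, and by (5.1) each contains at least $\varphi/4$ centres in expectation.

Fix one list. Form a matrix $\mathbf A$ with a row $z_i-m$ for each $i$ and each centre $m\in U_{z_i}$. Let $M$ be its number of rows. The matrices of different lists are independent.

Suppose that the list is passable. From $|z_i+\delta_i-m|^2\ge n$ and $|z_i-m|^2\le n-1$ we get $\langle z_i-m,\delta_i\rangle\ge1/4$ for every row. Write $\delta_i$ as $\delta_1$ plus a sum of increments. The triangle inequality in $\mathbb R^M$ then gives
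$$
\tfrac14\sqrt M\le4\eta\,\|\mathbf A\|_{\mathrm{op}}. \tag{5.2}
$$

By Chernoff's bound, $M\ge\varphi\ell/8$ outside an event of probability $e^{-\varphi\ell/32}$. For a unit vector $x$, the Poisson exponential formula and the Gaussian moment bound give
$$
\mathbb E\,e^{|\mathbf Ax|^2/4}\le e^{(\sqrt2-1)\varphi\ell}.
$$
Hence $\mathbb P(|\mathbf Ax|^2\ge4\varphi\ell)\le e^{-\varphi\ell/2}$. The unit sphere has a $\frac12$-net with at most $5^n$ points. So $\|\mathbf A\|_{\mathrm{op}}\le4\sqrt{\varphi\ell}$ outside an event of probability $5^ne^{-\varphi\ell/2}\le e^{-\varphi\ell/32}$.

These bounds on $M$ and $\|\mathbf A\|_{\mathrm{op}}$ contradict (5.2), because $64\sqrt8\,\eta<1$. The lemma follows by independence. ∎

*Proof of Points 2–4.* Put
$$
\ell=\max\{1,\lfloor\eta^{1/p}L/40\rfloor\},\qquad\tau=40\ell .
$$
Then $cL_+\le\ell\le L_+$. If $\ell\ge2$, then $(\tau/L)^p\le\eta$. Fix a maximal $\eta$-separated set $Z\subset\mathbb R^n$. A ball of radius $A$ contains at most $(1+2A/\eta)^n$ points of $Z$. To *round* a vector means to replace it by a nearest point of $Z$.

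**Step 1: Encoding a curve.** Let $L\ge1$. Write a $(p,L)$-trajectory as $\xi(t)=te_1+\zeta(t)$. For a Dubins path put $\zeta=\xi$. In both cases $|\zeta^{(p)}|\le L^{-p}$.

Cut time into blocks $[t_j,t_j+\tau)$, where $t_j=t_0+j\tau$. Let $S_{j,i}$ be the rounding of $\tau^i\zeta^{(i)}(t_j)$, for $0\le i<p$. On block $j$, replace $\zeta(t_j+t)$ by
$$
\sum_{i<p}\frac{S_{j,i}}{i!}\,(t/\tau)^i .
$$
Sampling the resulting approximation of $\xi$ at $t=0,40,\dots,40(\ell-1)$ gives a list of $\ell$ points.

If $\xi$ is free on the block, this list is passable. For $\ell=1$, the only error is the rounding of the position. For $\ell\ge2$, Taylor's formula bounds the initial error plus the total variation of the error by
$$
\eta\sum_{i<p}\frac1{i!}+(\tau/L)^p\le4\eta .
$$

Taylor's formula also shows that each $S_{j+1,i}$ lies within distance $C$ of a point determined by $S_j=(S_{j,i})_{i<p}$. Given $S_j$, there are thus at most $C^n$ possibilities for $S_{j+1}$.

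**Step 2: Trajectories with $L\ge1$.** Listed points that are $i$ samples apart are at distance at least $40i-8\eta$, so (5.1) holds.

Consider the trajectories with $|\tau^i\zeta^{(i)}(t_0)|\le A$ for all $i<p$, where $A\ge1$. Over $B$ blocks they have at most $(CA)^{pn}C^{nB}$ encodings. Let $\varphi\ell\ge C'n$ with $C'$ large. By Lemma 5.2, the probability that one of them is free on all $B$ blocks is at most
$$
(CA)^{pn}e^{-B\varphi\ell/64}. \tag{5.3}
$$
Let $B\to\infty$, and take the union over integers $A$ and $t_0$. This proves Point 2 for $L\ge1$.

For Point 4, take $t_0=2pL+p$. A trajectory that is at rest at time $-p$ has $A\le C$, and there are $B\ge cN/\ell$ blocks before time $N-p$. So (5.3) gives the claim.

**Step 3: The remaining cases.** Let $\xi$ be an unbounded free curve on $[0,\infty)$. We treat two cases together:

- $\ell\ge2$ and $\xi$ is a Dubins path;
- $\ell=1$ and $\xi$ is any continuous curve.

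These cover Point 3, and Point 2 for $L<1$.

Fix $\bar k\ge1$ and put $R_k=80\cdot5^k\ell^2$. Start with the point $\xi(0)$. For $k=\bar k,\dots,1$, add to each point chosen so far a point of the curve at distance exactly $R_k$ from it. This produces $2^{\bar k}$ *leaves*.

Two leaves whose lineages separate at stage $k$ are at distance at least
$$
R_k-2\sum_{j<k}R_j\ge R_k/2 .
$$
Each leaf separates from $2^{k-1}$ others at that stage.

If $\ell=1$, assign to each leaf the list consisting of its rounding. If $\ell\ge2$, encode as in Step 1 the $\ell$ blocks of the path that follow the leaf. In both cases we obtain $B=\ell2^{\bar k}$ passable lists.

We check (5.1). If $\ell\ge2$, the tangent changes by at most $\ell\tau/L^2\le\eta$ along the $\ell$ blocks. Listed points of one leaf that are $i$ samples apart are therefore at distance at least $10i$. Listed points of leaves that separate at stage $k$ are at distance at least
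$$
R_k/2-80\ell^2-1\ge20\cdot5^k\ell^2 .
$$
The sum in (5.1) is thus at most
$$
2\sum_{i\ge1}e^{-12i^2}+\sum_{k\ge1}2^{k-1}\ell^2e^{-50\cdot25^k\ell^4}<\tfrac12 .
$$

We now count the encodings with a given rounding of $\xi(0)$. At stage $k$ we add $2^{\bar k-k}$ points. Each has at most $(C5^k\ell^2)^n$ possible roundings, given the rounding of its parent. The rounded leaves can therefore be chosen in at most
$$
\exp\Big(n\sum_{k=1}^{\bar k}2^{\bar k-k}\log(C5^k\ell^2)\Big)\le C^{nB}
$$
ways. At each leaf there are at most $(C\ell)^n$ choices for the rounded initial velocity, and $C^n$ choices for each further block. Altogether there are at most $C^{nB}$ encodings.

By Lemma 5.2, such a curve exists with probability at most $(2C^ne^{-\varphi\ell/32})^B$. If $\varphi\ell\ge C'n$ with $C'$ large, this tends to zero as $\bar k\to\infty$. Since $Z$ is countable, the proof is complete. ∎

### 5.3. Comparison with sampling-based motion planners

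Consider a planner whose vertices are samples drawn independently of $\Pi$, as in the basic probabilistic roadmap [19]. Each sample is free with probability $e^{-\varphi}$. To obtain even one free vertex with probability $1/2$, the planner needs at least $e^\varphi/2$ samples.

For fixed $\kappa$, large $n$ and $\varphi=c\Phi$, this number is at least exponential in a constant multiple of $n^{(p+1)/(2p)}$. In the same fields, the homotopy finds the global minimiser in polynomial time. This confirms, for the present model, the advantage in high dimension suggested in [1]. The comparison does not cover planners that adapt their samples to the obstacles.

## 6. Conclusion

We determined, up to constants, the overlap at which an integrator chain or Dubins' vehicle can no longer cross a Poisson field of balls. In high dimension, the homotopy of [1] solves the associated tracking problem to global optimality up to a constant fraction of that overlap.

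The law (1.1) can also be read as a speed limit. Suppose that a vehicle moves at forward speed $V$ among unit balls, and that the $p$-th time derivative of its lateral position is bounded by $U$. Then $\kappa=U/V^p$. For $\varphi\le cn$, the largest speed that can be sustained is therefore of order $U^{1/p}n^{(p+1)/(2p)}/\varphi$.

Several questions remain open. Our constants are far from sharp, and we do not know whether the homotopy fails strictly before free trajectories disappear. Theorem 4.2 needs large $n$, so it does not explain the planar experiments of [1]. Its optimality statement concerns the discrete-time linear-quadratic problem, and an extension to nonlinear dynamics would be valuable.

## References

[1] W. Esterhuizen, K. Flaßkamp, M. Hoffmann, and K. Worthmann, *Globally convergent homotopies for discrete-time optimal control*, arXiv:2306.07852.

[2] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Math. Comp., 32 (1978).

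[3] L. T. Watson, *Theory of globally convergent probability-one homotopies for nonlinear programming*, SIAM J. Optim., 11 (2001).

[4] K. Bergman and D. Axehill, *Combining homotopy methods and numerical optimal control to solve motion planning problems*, arXiv:1703.07546.

[5] B. P. Graesdal, A. Amice, P. A. Parrilo, and R. Tedrake, *Semidefinite relaxations for collision-free motion planning*, arXiv:2606.14063.

[6] B. T. Polyak, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., 9 (2001).

[7] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, *On the local stability of semidefinite relaxations*, Math. Program., 193 (2022).

[8] L. Grüne, M. Schaller, and A. Schiela, *Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations*, J. Differential Equations, 268 (2020).

[9] S. Karaman and E. Frazzoli, *High-speed flight in an ergodic forest*, arXiv:1202.0253.

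[10] L. R. Varshney, *Limit theorems and optimal policies for flock flight through Poisson forests*, arXiv:2610.39378.

[11] G. Biroli, P. Charbonneau, E. I. Corwin, Y. Hu, H. Ikeda, G. Szamel, and F. Zamponi, *Interplay between percolation and glassiness in the random Lorentz gas*, arXiv:2003.11179.

[12] P. Charbonneau and M. Michelen, *On the critical value of void percolation in high dimensions*, arXiv:2611.07196.

[13] B. Ráth, *A short proof of the phase transition for the vacant set of random interlacements*, Electron. Commun. Probab., 20 (2015).

[14] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988.

[15] C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, in Proc. 28th Conference on Learning Theory, 2015.

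[16] M. Stojnic, *Another look at the Gardner problem*, arXiv:1306.3979.

[17] O. L. Mangasarian, *Equivalence of the complementarity problem to a system of nonlinear equations*, SIAM J. Appl. Math., 31 (1976).

[18] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, *Domination by product measures*, Ann. Probab., 25 (1997).

[19] L. E. Kavraki, P. Švestka, J.-C. Latombe, and M. H. Overmars, *Probabilistic roadmaps for path planning in high-dimensional configuration spaces*, IEEE Trans. Robot. Autom., 12 (1996).
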